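# Are Weaker Stationary Points of Linear Stochastic MPCC Problems Easier to Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample average approximation of a stochastic program with complementarity constraints and affine data is a linear program with complementarity constraints. We determine the worst-case complexity of computing an exact stationary point of such a program when it is bounded and a feasible point is given. The classification covers every closed sign condition on pairs of biactive multipliers that is implied by strong stationarity. An A-stationary point can be found in polynomial time. Finding a C- or an M-stationary point is PLS-complete, even if LICQ holds everywhere. Without LICQ, the sign conditions strictly between M- and strong stationarity are complete for $\mathrm{PLS}^{\mathrm{PPAD}}$, the class of local search problems in which each step solves a fixed point problem. When the constraints consist of a box and a positive definite linear complementarity problem, C-stationarity becomes CLS-complete, while M-stationarity remains PLS-complete.

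**Key Words:** Stochastic programs with complementarity constraints, A-stationarity, C-stationarity, M-stationarity, Sample average approximation, Total search problems.

## 1 Introduction

We consider the stochastic mathematical program with complementarity constraints (SMPCC)

$$\min_{x\in\mathbb R^n}\ E[f(x,\xi)]\quad\text{subject to}\quad g(x)\ge0,\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge0, \tag{1.1}$$

where all functions are affine in $x$. Models of this type go back to Birbil, Gürkan and Listes [1]. The sample average approximation (SAA) replaces the expectations by sample means. The sampled problem is nonconvex, so one usually settles for a stationary point of it.

Several notions of stationarity are available. Scheel and Scholtes [18] introduced C-stationarity and showed that local minimizers are strongly stationary under the linear independence constraint qualification (LICQ). Flegel and Kanzow introduced A-stationarity [6] and obtained M-stationarity under weak constraint qualifications [7]. Harder [10] found necessary conditions strictly between M- and strong stationarity, and further ones between C- and strong stationarity. Regularization methods such as that of Scholtes [19] generally guarantee C-stationary limits.

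Sur [22] asks whether the weaker concepts are significant. He proves that C- and A-stationary SAA estimators are consistent under conditions weaker than LICQ, whereas strongly stationary estimators need not be [21]. He closes by asking whether SAA is efficient when LICQ holds.

We take up the computational side of both questions. A weaker concept says less about a point, so one would like it to be cheaper to attain. For bounded sampled problems with a given feasible point, we obtain the following worst-case complexities for exact stationarity.

| Concept | LICQ at all feasible points | No constraint qualification | Box and positive definite lower level |
|---|---|---|---|
| A | polynomial | polynomial | polynomial |
| C | PLS-complete | PLS-complete | CLS-complete |
| M | PLS-complete | PLS-complete | PLS-complete |
| One-sided M (Harder) | PLS-complete | $\mathrm{PLS}^{\mathrm{PPAD}}$-complete | not treated |
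| Strong | PLS-complete | existence is NP-complete | not treated |

Here PLS is the class of local search problems [12], PPAD is the class of Brouwer fixed point problems [16], and $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ [4]. The class $\mathrm{PLS}^{\mathrm{PPAD}}$ contains both PLS and PPAD. Search classes with oracles of this kind are studied by Ghentiyala and Li [8]. We know of no earlier problem from optimization that has been shown complete for this one.

The closest earlier results concern smooth problems. Fearnley, Goldberg, Hollender and Savani [5] proved that finding a KKT point of a quadratic program is CLS-complete. Hollender and Zampetakis [11] proved PLS-completeness for approximate stationary points of smooth functions on an unbounded domain. In the nonsmooth setting, hardness is known for finding local minimizers of bilevel linear programs [17] and for testing stationarity of piecewise affine functions [23]. None of these results classifies the multiplier conditions above.

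Our main contributions are the lower bounds in Theorems 3.2 and 3.3. The first uses the ideas of a periodic landscape with valleys from [11] and of shifted grids from [5]. The second uses two alternating copies of a circuit, as in Krentel [14]. The matching upper bounds turn Harder's existence proofs [9, 10] into algorithms. The polynomial bound for A-stationarity and the NP-completeness for strong stationarity are elementary.

Section **2** gives the definitions and tools. Section **3** proves the classification, and Section **4** concludes.

## 2 Stationarity Concepts and Complexity Classes

For rational sampled data, the SAA problem of (1.1) has the form

$$\min\ c^Tx\quad\text{subject to}\quad g(x)\ge0,\quad 0\le G_i(x)\perp H_i(x)\ge0,\quad i=1,\dots,l, \tag{2.1}$$

with rational affine $g,G,H$. Every problem (2.1) arises in this way. For feasible $x$, let $\beta(x)=\{i:G_i(x)=H_i(x)=0\}$ be the biactive set. Let $\mathcal M(x)$ be the polyhedron of all $(\nu,\lambda,\mu)$ such that

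$$c=\sum_j\nu_j\nabla g_j+\sum_i(\lambda_i\nabla G_i+\mu_i\nabla H_i),\qquad \nu\ge0,\qquad \nu_jg_j(x)=\lambda_iG_i(x)=\mu_iH_i(x)=0 .$$

LICQ holds at $x$ if the gradients of those $g_j,G_i,H_i$ that vanish at $x$ are linearly independent.

**Definition 2.1.** A *concept* is a finite union $\Lambda\subset\mathbb R^2$ of closed rational polyhedral cones with $\mathbb R^2_+\subset\Lambda$. A feasible point $x$ is *$\Lambda$-stationary* if some element of $\mathcal M(x)$ satisfies $(\lambda_i,\mu_i)\in\Lambda$ for all $i\in\beta(x)$. We call $\Lambda$ a *sign concept* if membership in it depends only on the signs of the two coordinates.

The strong, M-, C- and A-concepts are

$$\Lambda_S=\mathbb R^2_+,\quad \Lambda_M=\Lambda_S\cup\{\lambda\mu=0\},\quad \Lambda_C=\{\lambda\mu\ge0\},\quad \Lambda_A=\{\lambda\ge0\}\cup\{\mu\ge0\}.$$

The *one-sided M-concepts* are $\Lambda_S\cup\{\mu=0\}$ and $\Lambda_S\cup\{\lambda=0\}$.

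**Remark 1.** A sign concept containing a point with $\lambda\mu<0$ contains $\{\lambda\ge0\}$ or $\{\mu\ge0\}$. The only other sign concepts are $\Lambda_S$, the two one-sided M-concepts, $\Lambda_M$ and $\Lambda_C$. Hence Example 2.1 and Theorems 3.1–3.3 below classify all sign concepts.

Our lower bounds rest on the following observation.

**Lemma 2.1.** Let $p$ be C-stationary with multiplier $(\nu,\lambda,\mu)$. For each $i\in\beta(p)$ with $(\lambda_i,\mu_i)\notin\Lambda_S$, put $\theta_i=\mu_i/(\lambda_i+\mu_i)\in[0,1]$. Replace the $i$th complementarity constraint, including its two inequalities, by

$$(1-\theta_i)G_i(x)+\theta_iH_i(x)=0 .$$

Then $p$ is a local minimizer of the modified problem. For an M-multiplier, every $\theta_i$ is $0$ or $1$.

**Proof.** We have $c^T(x-p)=\nu^Tg(x)+\sum_i(\lambda_iG_i(x)+\mu_iH_i(x))$. Let $x$ be close to $p$ and feasible for the modified problem. The $i$th summand vanishes if $i\notin\beta(p)$ or if the pair was replaced. All other terms are nonnegative. The last assertion follows from the definition of $\Lambda_M$. ∎

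We call the replaced pairs *linearized*.

**Example 2.1.** Deciding whether a strongly stationary point exists is NP-complete. For membership, guess the active constraints and solve a linear system.

For hardness, take a formula with three literals per clause. Minimize $-\tau$ subject to $0\le\tau\le1$ and $0\le x_j\perp\tau-x_j\ge0$. Represent literals by $x_j$ and $\tau-x_j$, and require the literals of each clause to sum to at least $\tau$.

The origin is feasible. If it were strongly stationary, it would be optimal with orthogonality dropped, which the point $\tau=1$, $x_j=1/2$ rules out. Points with $0<\tau<1$ can be scaled up, so Lemma 2.1 excludes them. Feasible points with $\tau=1$ are the satisfying assignments. They are global minimizers without biactive pairs, and hence strongly stationary.

**Definition 2.2.** A local search instance consists of Boolean circuits computing a cost $P:\{0,1\}^k\to\mathbb N$ and a successor $\Gamma:\{0,1\}^k\to\{0,1\}^k$. A solution is a state $w$ with $P(\Gamma(w))\ge P(w)$. The search problems that reduce to this one in polynomial time form PLS.

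In the oracle version, a further circuit assigns to each $w$ an instance $I(w)$ of a fixed PPAD-complete problem, and $\Gamma$ takes a second argument. A solution is a pair $(w,y)$ such that $y$ solves $I(w)$ and $P(\Gamma(w,y))\ge P(w)$. The problems that reduce to this version form $\mathrm{PLS}^{\mathrm{PPAD}}$.

In both versions solutions exist and can be checked in polynomial time. The choice of PPAD-complete problem does not affect the class. We may also use rational costs of polynomial length, or lexicographically ordered pairs of them, since scaling and rounding embeds these in the integers.

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and let $\operatorname{sat}$ be the projection onto $[0,1]$. An *exponential* bound is one of the form $2^{\mathrm{poly}}$ in the input length. We use the following known results.

**(F1)** Linear and convex quadratic programs can be solved exactly in polynomial time. A rational linear system of encoding length $L$ has a solution if every row can be satisfied simultaneously up to an error $2^{-\mathrm{poly}(L)}$, for a fixed polynomial [13, 20].

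**(F2)** Suppose a self-map of a cube is computable in polynomial time and has an exponentially bounded Lipschitz constant. Finding a point that it moves by at most $\delta$, with $\delta$ given in binary, is in PPAD [3, 16].

**(F3)** The following problem is PLS-complete [15]; see also [4]. A circuit computes $S:\{1,\dots,q\}\to\{1,\dots,q\}$, where $q=2^k$ and $S(1)>1$. Call $h$ *live* if $S(h)>h$. Find a live $h$ such that $S(h)$ is not live.

**(F4)** The problem Pure-Circuit is PPAD-complete [2]. Each node is the output of exactly one gate, and cycles are allowed. The nodes must be labelled $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has output $1$ if both inputs are $0$, and output $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output differs from $\bot$, and both equal the input if the input differs from $\bot$.

**(F5)** $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ [4]. Computing an exact KKT point of a rational quadratic function on $[0,1]^k$ is CLS-complete [5].

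Finally, we describe how circuits are written as constraints. A *gate* is an equation $z_i=a_i^+$, where $a_i$ is affine in the inputs and the earlier gates. It is the complementarity pair $G_i=z_i$, $H_i=z_i-a_i$. We use

$$\min(A,B)=A-(A-B)^+,\quad \max(A,B)=B+(A-B)^+,\quad \operatorname{sat}(a)=(1-(1-a)^+)^+ .$$

Boolean circuits are built from NOR gates $(1-u-u')^+$.

A gate is biactive exactly when $a_i=0$, and a linearized gate reads $z_i=\theta_ia_i$. Move the inputs along a ray and evaluate the modified circuit of Lemma 2.1. At a biactive gate, linearized or not, the right derivatives satisfy $\dot z_i=\theta\dot a_i$ for some $\theta\in[0,1]$. This gives the following rule.

**(D)** In the modified circuit, the right derivative of a minimum or maximum is a convex combination of the right derivatives of the arguments that attain it.

## 3 Complexity of the SAA Estimators

**Assumption 3.1.** The polyhedron $\{g\ge0,\ G\ge0,\ H\ge0\}$ is bounded, and a rational feasible point of (2.1) is part of the input.

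For a fixed concept $\Lambda$, let $\mathrm{Stat}(\Lambda)$ be the problem of computing a $\Lambda$-stationary point and its multiplier under Assumption 3.1. All our lower bounds hold even if only the point is requested. Our constructions have exponentially bounded feasible sets, and we tacitly add bounds on the variables that are never active.

For $\sigma\subset\{1,\dots,l\}$, let $\mathrm{LP}(\sigma)$ be the branch of (2.1) on which $H_i=0$ for $i\in\sigma$ and $G_i=0$ for $i\notin\sigma$. If it is feasible, let $x(\sigma)$ be the solution returned by a fixed polynomial algorithm. By duality, a feasible point $x$ of $\mathrm{LP}(\sigma)$ is optimal if and only if

$$\mathcal M_\sigma(x)=\{(\nu,\lambda,\mu)\in\mathcal M(x):\ \lambda_i\ge0\ \ (i\in\beta(x)\cap\sigma),\quad \mu_i\ge0\ \ (i\in\beta(x)\setminus\sigma)\}$$

is nonempty.

**Theorem 3.1.** If a concept $\Lambda$ contains $\{\lambda\ge0\}$ or $\{\mu\ge0\}$, then $\mathrm{Stat}(\Lambda)$ is solved by at most $l+1$ linear programs. This applies to A-stationarity.

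**Proof.** By symmetry, let $\{\lambda\ge0\}\subset\Lambda$. Start at the given point $x$. Put $\sigma=\{i:H_i(x)=0\}$, replace $x$ by $x(\sigma)$, and repeat. The set $\sigma$ can only grow. When it stops growing, $\beta(x)\subset\sigma$, and every element of $\mathcal M_\sigma(x)$ is a $\Lambda$-multiplier. ∎

**Theorem 3.2.** If $\Lambda$ is a concept with $\Lambda_M\subset\Lambda\subset\Lambda_C$, then $\mathrm{Stat}(\Lambda)$ is PLS-complete. On instances satisfying LICQ at every feasible point, $\mathrm{Stat}(\Lambda)$ is PLS-complete for every concept $\Lambda\subset\Lambda_C$.

**Proof.** *Step 1: Membership.* We use the minimum norm argument of [9]. A state is a pair $(\sigma,\sigma')$. It is valid if $x=x(\sigma)$ exists and also solves $\mathrm{LP}(\sigma')$. Its cost is $(c^Tx,-\|m\|^2)$, where $m=(\nu,\lambda,\mu)$ is the element of least Euclidean norm in $\mathcal M_{\sigma'}(x)$. Invalid states receive a larger cost and lead to a fixed valid state obtained from the given feasible point.

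If $m$ is an M-multiplier, the state is its own successor. Otherwise $\lambda_i\mu_i<0$ for some $i\in\beta(x)$. The sign constraint at $i$ is then inactive, so $m$ remains the unique element of least norm when that constraint is dropped. Let $\sigma''$ differ from $\sigma'$ in the index $i$ only. Then $m\notin\mathcal M_{\sigma''}(x)$.

If $\mathcal M_{\sigma''}(x)$ is nonempty, its least norm is therefore larger, and we move to $(\sigma,\sigma'')$. If it is empty, $\mathrm{LP}(\sigma'')$ has a smaller value, and we move to $(\sigma'',\sigma'')$. In both cases the cost decreases. Hence $\mathrm{Stat}(\Lambda_M)\in\mathrm{PLS}$.

Under LICQ the multiplier at $x(\sigma)$ is unique. If it has a negative biactive component, switching that index gives a branch with smaller value. Thus $\mathrm{Stat}(\Lambda_S)\in\mathrm{PLS}$ on these instances.

It remains to reduce (F3) to $\mathrm{Stat}(\Lambda_C)$ under LICQ.

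*Step 2: Paths that merge but never split.* Let $\Omega$ consist of the integer points

1. $(t,0)$ with $0\le t<q$;
2. $(wq+h,h)$ with $w$ live and $0\le h\le w$;
3. $(t,h)$ with $h$ live and $hq+h\le t\le S(h)q+h$.

Give the points of the second kind with $h<w$ the slope $s=1$, and all other points the slope $s=0$. Membership and slope are computable in polynomial time.

The successor of $(t,h)$ is $(t+1,h+s)$. It belongs to $\Omega$ unless $(t,h)=(S(h)q+h,h)$ with $h$ live and $S(h)$ not live. We call such a point a *dead end*. Its height $h$ solves (F3). Put $T=q^2+q+2$, so that $t\le T-3$ on $\Omega$.

*Step 3: A function on a cylinder.* The constraints

$$\tau_1+\tau_2+\tau_3+\tau_4=1,\qquad 0\le\tau_1\perp\tau_3\ge0,\qquad 0\le\tau_2\perp\tau_4\ge0$$

describe the closed polygon $e_1e_2e_3e_4$, which we orient in this order. The equation is used to eliminate one variable. Let $X$ and $b$ be the linear functions of $\tau$ with vertex values

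$$X:\ (0,\ 1,\ T,\ -1),\qquad b:\ (0,\ T+1,\ 2,\ 1).$$

Add an input $Y\in[0,q]$ and define the *background* $B=b+Y/2\in[0,2T]$. For $(t,h)\in\Omega$ with slope $s$, define the *valley*

$$V_{t,h}=-1-X-t+D\,|Y-h-s(X-t)|+E\operatorname{dist}(X,[t,t+1])+E\tau_4, \tag{3.1}$$

where $D=20T$ and $E=200T^2$. The objective is

$$F=\min\Big(B,\ \min_{(t,h)\in\Omega}V_{t,h}\Big).$$

A function attaining this minimum is called *active*. Since $-1-X-t\ge-2T$, the inequality $V_{t,h}\le2T$ implies

$$|Y-h-s(X-t)|\le\frac15,\qquad \operatorname{dist}(X,[t,t+1])\le\frac1{50T},\qquad \tau_4\le\frac1{50T}. \tag{3.2}$$

In particular, $X-t$ and $Y-h$ then lie in $(-\frac14,\frac54)$.

*Step 4: A circuit of polynomial size for $F$.* Fix $(c_1,c_2,s)\in\{0,1\}^3$. Put

$$r_1=(X-c_1+\tfrac92)/2,\qquad r_2=(Y-c_2+\tfrac92)/2,\qquad \gamma=\min_{j=1,2}\operatorname{dist}(r_j,\mathbb Z),$$

and choose $m$ such that $r_1,r_2\in[0,2^m)$ throughout. A circuit computes $\operatorname{dist}(r,\mathbb Z)$ by applying $r\mapsto|r-2^j|$ for $j=m-1,\dots,0$, followed by $r\mapsto\min(r,1-r)$.

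If $\gamma>1/16$, the leading bit of $\lfloor r_j\rfloor$ is $\operatorname{sat}(\frac12+16(r_j-2^{m-1}))$. The other bits follow by subtracting and repeating. The arguments of $\operatorname{sat}$ lie outside $[0,1]$, so these bits are locally constant, also in a modified circuit.

From the bits compute $t=2\lfloor r_1\rfloor-4+c_1$ and $h=2\lfloor r_2\rfloor-4+c_2$. Compute also a bit $o$ that equals $1$ exactly when $(t,h)$ is a point of $\Omega$ with slope $s$. Using the expression (3.1), set

$$W=\max\Big(V_{t,h}+5T(1-o),\ \ 100T\big(\tfrac1{10}-\gamma\big)\Big).$$

Suppose $W\le2T$. Then $\gamma>1/16$, so the decoding is correct, and it follows that $o=1$ and $V_{t,h}\le2T$. By (3.2), $\gamma>1/8$. The second argument of the maximum is therefore below $-2T$, and $W=V_{t,h}$. Conversely, every valley of value at most $2T$ is decoded by the triple consisting of its two parities and its slope.

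Hence $F$ is the minimum of $B$ and eight signals $W$. This circuit, the polygon and $0\le Y\le q$ form an instance of (2.1). Evaluating the circuit at any input gives a feasible point.

By (D), the right derivative of an active $W$ in a modified circuit is at most the directional derivative of the convex function $V_{t,h}$. So Lemma 2.1 excludes C-stationarity whenever all active functions have negative derivative along one input direction that is feasible for the modified problem.

*Step 5: At every C-stationary point a dead end is active.* Suppose not. We first show that every active valley satisfies

$$X<t+1. \tag{3.3}$$

Otherwise $X=t+1+\delta$ with $0\le\delta<1$. The valley of the successor then has value at most $V_{t,h}-1+D\delta-E\delta<V_{t,h}$, a contradiction.

Next we find $s^*\in\{0,1\}$ such that all active valleys have negative derivative whenever

$$\dot X=1,\qquad\dot Y=s^*,\qquad\dot\tau_4\le0. \tag{3.4}$$

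An active valley with $X<t$ has derivative at most $-1+D-E<0$. By (3.3), all other active valleys have $t=\lfloor X\rfloor$. If there is none, take $s^*=0$. If there is exactly one, take its slope.

Suppose there are several. Their centre heights $h+s(X-t)\in[h,h+1)$ are distinct and equally far from $Y$. So there are exactly two, one on each side of $Y$, and they are at most $2/5$ apart. The lower one must have slope $1$ and the upper one slope $0$. With $s^*=0$, neither distance from $Y$ increases, and both derivatives are at most $-1$.

We have chosen $s^*=1$ only when a valley of slope $1$ is active. In that case $h\le q-2$ and $Y<q$. Thus (3.4) respects the bounds on $Y$.

The modified problem always allows a *forward direction* for $\tau$. Inside an edge, this is the direction of the edge. At a vertex whose biactive pair is not linearized, it is the direction of the outgoing edge. If the pair at $e_j$ is replaced by $\alpha\tau_{j-1}+(1-\alpha)\tau_{j+1}=0$, it is

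$$(1-\alpha)(e_j-e_{j-1})+\alpha(e_{j+1}-e_j).$$

*Case 1: $\tau\in[e_3,e_4]$.* Here $X=T-(T+1)\tau_4$. Since $t\le T-3$, (3.2) shows that no valley is active. The forward direction with $\dot Y=0$ decreases $B$.

*Case 2: $\tau$ lies in the open edge $(e_2,e_3)$ or $(e_4,e_1)$.* The forward direction can be scaled to satisfy (3.4), and then $\dot b=-1$. Hence $\dot B\le-1/2$, and all active functions decrease.

*Case 3: $\tau\in[e_1,e_2]$ and $Y>0$.* Active valleys have $t\le1$, so $h=s=0$. Decreasing $Y$ decreases all of them and also $B$.

*Case 4: $\tau\in[e_1,e_2]$ and $Y=0$.* Here $V_{0,0}<0\le B$, so $B$ is not active. The forward direction has $\dot X>0$ and $\dot\tau_4\le0$, and (3.4) applies after scaling.

Each case contradicts Lemma 2.1. So a dead end is active, and by (3.2) the integer nearest to $Y$ solves (F3).

*Step 6: Enforcing LICQ.* List all constraint functions as $\varphi_1,\varphi_2,\dots$ and replace $\varphi_j$ by $\varphi_j+\delta^j$, with $\delta>0$ exponentially small.

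A dependent family of gradients has a dependence $\sum a_j\nabla\varphi_j=0$ whose coefficients have polynomial length. If the corresponding perturbed functions had a common zero, then $\sum a_j(\varphi_j(0)+\delta^j)=0$. This is a nonzero polynomial in $\delta$ with coefficients of polynomial length, so its positive roots exceed $2^{-\mathrm{poly}}$. Hence LICQ holds at every feasible point when $\delta$ is small enough.

A feasible point is obtained by taking $Y=0$ and a vertex of the perturbed polygon, and evaluating the perturbed gates in order.

Let $J$ be the active set at a C-stationary point of the perturbed problem. By (F1) we can solve the unperturbed system $\varphi\ge0$, $\varphi_j=0$ for $j\in J$. The multiplier of the perturbed point is supported on $J$ and satisfies $\lambda_i\mu_i\ge0$ for all $i$. It therefore shows that this solution is C-stationary for the original problem, and Step 5 applies. ∎

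Without LICQ, the concepts inside $\Lambda_C$ no longer have the same complexity classification. The next theorem identifies $\Lambda_M$ as the dividing line.

**Theorem 3.3.** Let $\Lambda\subset\Lambda_C$ be a concept with $\Lambda\ne\Lambda_S$ and $\Lambda_M\not\subset\Lambda$. Then $\mathrm{Stat}(\Lambda)$ is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete. This applies to both one-sided M-concepts.

**Proof.** *Step 1: Membership.* We make the Poincaré–Miranda argument of [10] effective. After exchanging $G$ and $H$ if necessary, $\Lambda$ contains the ray through $(-1,-\kappa)$ for some rational $\kappa\ge0$. Put

$$\psi(\lambda,\mu)=\min(\lambda^-,\mu^+)+\kappa\lambda^--\mu^- .$$

Then $\psi\le0$ if $\lambda\ge0$, and $\psi\ge0$ if $\mu\ge0$. Checking the four quadrants shows that $|\psi|\le\delta$ implies

$$\lambda,\mu\ge-\delta\qquad\text{or}\qquad\lambda\le0,\ \ |\mu-\kappa\lambda|\le\delta. \tag{3.5}$$

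The states of the local search are the branches, and the cost is the optimal value. Infeasible branches receive a larger cost and lead to a fixed feasible one. It suffices to show that the following task at $x=x(\sigma)$ is in PPAD: find a $\Lambda$-multiplier or a branch of smaller value.

Let $\beta=\beta(x)$. For $J\subset\beta$, put $\sigma_J=J\cup\{i:G_i(x)>0\}$. Let $m^J$ be an element of $\mathcal M_{\sigma_J}(x)$ found by a fixed polynomial algorithm, or $0$ if this set is empty.

Assign $m^J$ to the vertex $\mathbf 1_J$ of $[0,1]^\beta$. Interpolate linearly on the simplices determined by the orderings of the coordinates. The resulting map $m(u)=(\nu(u),\lambda(u),\mu(u))$ is evaluated with $|\beta|+1$ linear programs.

The function $\psi_i(u)=\psi(\lambda_i(u),\mu_i(u))$ has an exponentially bounded Lipschitz constant $L\ge1$. It is nonnegative on the face $u_i=0$ and nonpositive on the face $u_i=1$. Apply (F2) to

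$$u\mapsto\big(\operatorname{sat}(u_i+\psi_i(u))\big)_{i\in\beta}$$

with accuracy $\delta/L$. If $\psi_i(u)>\delta/L$ at the point obtained, then $u_i\ge1-\delta/L$, and so $\psi_i(u)\le\delta$. The opposite sign is treated in the same way. Thus $|\psi_i(u)|\le\delta$ for all $i$.

If $\mathcal M_{\sigma_J}(x)$ is empty for some vertex of the simplex containing $u$, then $\sigma_J$ is a better branch. Otherwise $m(u)\in\mathcal M(x)$. For exponentially small $\delta$, (3.5) and (F1) then give an exact $\Lambda$-multiplier.

*Step 2: Encoding the oracle.* Take an instance $(P,I,\Gamma)$ of Definition 2.2 in which each $I(w)$ is a Pure-Circuit instance. By adding NOR gates with unused outputs, we may assume that all have $m$ nodes. Associate with $I(w)$ the equations

$$\begin{aligned}&z_v=\operatorname{sat}(3-4z_u-4z_{u'})&&\text{for NOR with inputs }u,u'\text{ and output }v,\\ &z_v=\operatorname{sat}(4z_u-1),\quad z_{v'}=\operatorname{sat}(4z_u-2)&&\text{for PURIFY with input }u\text{ and outputs }v,v'.\end{aligned} \tag{3.6}$$

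Say that a bit *follows* a number $\alpha$ if it equals $1$ when $\alpha\ge1$ and equals $0$ when $\alpha\le-1$. Given bit vectors $e,e'$, define the labelling $y(e,e')$ by giving node $v$ the label $0$ if $e_v=0$, the label $1$ if $e_v=e'_v=1$, and $\bot$ otherwise.

Suppose $z$ solves (3.6), each $e_v$ follows $8z_v-1$, and each $e'_v$ follows $8z_v-7$. Then the values $z_v=0,1$ receive the labels $0,1$. Moreover, label $0$ implies $z_v\le1/4$, and label $1$ implies $z_v\ge3/4$. Substitution in (3.6) shows that $y(e,e')$ solves $I(w)$.

We work with extended strings $\omega=(w,e,e')$, whose length we now denote by $k$. Put

$$w^*(\omega)=\Gamma(w,y(e,e')),\qquad \hat P(\omega)=P(w^*(\omega))<2^r .$$

*Step 3: A register.* A register has input $x\in[0,1]^k$. Its *front part* computes

$$d=\sum_j\min(x_j,1-x_j),\qquad\rho=(1-4d)^+,\qquad b_j=\big(\rho-(3-4x_j)^+\big)^+ .$$

If $\rho>0$, none of these gates is biactive, and $b=\rho\omega$, where $\omega$ is the vertex of the cube nearest to $x$.

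The *homogeneous part* has no constant terms. It applies to $b$ a Boolean circuit made of gates $(\rho-u-u')^+$. This circuit computes $\rho$ times the bits of $w^*(\omega)$ and $\hat P(\omega)$, and $\rho$ times indicator bits for the coefficients of the system (3.6) of $I(w^*(\omega))$.

The homogeneous part also contains feedback gates

$$z_v=\big(\rho-(\rho-A_v)^+\big)^+,\qquad v=1,\dots,m. \tag{3.7}$$

Here $A_v$ is the argument of $\operatorname{sat}$ in (3.6), with its constant term multiplied by $\rho$. It is formed as a linear combination of scaled indicator bits $\chi$ and gates $(\chi+z_u-\rho)^+$. Such a gate equals $z_u$ if $\chi=\rho$ and equals $0$ if $\chi=0$, because (3.7) forces $0\le z_u\le\rho$. These gates depend on one another cyclically, but they are still complementarity pairs with affine data.

If $\rho>0$, then $z/\rho$ solves (3.6). If $\rho=0$, then $b$, $z$ and the whole homogeneous part vanish.

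The outputs of the register are $\pi=\rho\hat P(\omega)$, formed from its scaled bits, and $k$ numbers $\alpha_j$. In the order of the three blocks of an extended string, these are

$$2\rho\,w^*_j(\omega)-\rho,\qquad 8z_v-\rho,\qquad 8z_v-7\rho .$$

*Step 4: The program.* Take two registers with inputs $x$ and $x'$, and mark the signals of the second by primes. With $K=5\cdot2^r+5$ and $\varepsilon=1/(20k)$, put

$$\Phi=Kd+\pi+\varepsilon\sum_j\min(x'_j+\alpha_j,\ 1-x'_j-\alpha_j). \tag{3.8}$$

Define $\Phi'$ by exchanging the registers, and minimize $\min(\Phi,\Phi')$. The last term of (3.8) has absolute value less than $1/2$, since $|\alpha_j|\le7$. The inputs $x=x'=(\frac12,\dots,\frac12)$ give $\rho=\rho'=0$, and hence an explicit feasible point.

The concept $\Lambda$ omits a negative half-axis. After exchanging $G$ and $H$ if necessary, we have $(0,-1)\notin\Lambda$. Since $\Lambda$ is a closed cone in $\Lambda_C$, there is an integer $\kappa'\ge1$ with

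$$\Lambda\setminus\Lambda_S\subset\{\lambda<0,\ \kappa'\lambda\le\mu\le0\}.$$

Multiply every $H_i$ by $\eta/\kappa'$, where $\eta>0$ will be exponentially small. Let $p$ be a $\Lambda$-stationary point of the resulting program. Apply Lemma 2.1 to the unscaled constraints. It shows that $p$ is a local minimizer after some biactive gates are replaced by

$$z_i=\theta_ia_i,\qquad 0\le\theta_i\le\eta .$$

Below, the constants in $O(\cdot)$ have exponential bounds that depend only on the circuit. So a suitable $\eta$ can be fixed in advance.

*Step 5: Every small input move can be completed.* Move one input coordinate by a small $t>0$ inside the cube. We claim that the modified system has a solution at distance $O(t)$ from $p$ in which the other register is unchanged and, in the moved register,

$$\rho,\ \text{the } b_j,\ \text{the Boolean gates and the } z_v\ \text{ each change by at most }5t. \tag{3.9}$$

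In all cases $d$ changes by at most $t$, and $\rho$ by at most $4t$.

*Case 1: $\rho>0$ at $p$.* No gate in the front part is linearized, so $b=\rho\omega$ persists. Scale the homogeneous part in proportion to $\rho$. Its equations, linearized or not, remain valid. The signals in (3.9) lie in $[0,\rho]$, so they change by at most $4t$.

*Case 2: $\rho=0$ at $p$.* Cut the feedback. Regard the $z_u$ occurring in the $A_v$ as inputs ranging over $[-t,5t]^m$, and call the outputs of (3.7) $\hat z_v$. The register is now acyclic.

If all $\theta_i$ were zero, every gate would be nonnegative and $\rho$ would lie in $[0,4t]$. Each $b_j$, each Boolean gate and each $\hat z_v$ would be either $0$ or of the form $(\rho-\text{a nonnegative number})^+$. All of them would lie in $[0,4t]$.

The arguments of linearized gates vanish at $p$, so they are $O(t)$. By induction along the circuit, restoring the actual $\theta_i$ changes every signal by $O(\eta t)$. This is at most $t$ for small $\eta$. Hence the continuous map $z\mapsto\hat z$ sends $[-t,5t]^m$ into itself. A Brouwer fixed point gives a solution satisfying (3.9).

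In both cases the gates of the objective are then evaluated in order. This proves the claim.

*Step 6: Decoding.* In a gate $\min(A,B)=A-(A-B)^+$, call $A$ *selected* if $A\le B$ at $p$, and call $B$ selected otherwise. Under the moves of Step 5, the change of the modified minimum is at most the change of its selected argument plus $O(\eta t)$. Assume that $\Phi$ is selected in the objective. The argument for $\Phi'$ is the same.

Suppose $0<x_j<1$ for some $j$. Move $x_j$ so as to decrease the selected argument of $\min(x_j,1-x_j)$. By (3.9), $\pi$ changes by at most $5\cdot2^rt$, and each $\alpha_i$ by at most $75t$. The change of the objective is therefore at most

$$-Kt+5\cdot2^rt+75k\varepsilon t+O(\eta t)\le-t+O(\eta t)<0 .$$

This contradicts local minimality. So $x$ is a vertex $\omega$, and $\rho=1$.

Moving $x'_j$ leaves $d$, $\pi$ and $\alpha$ unchanged. If such a move could decrease the selected argument of the $j$th minimum in (3.8), the objective would change by at most $-\varepsilon t+O(\eta t)<0$. Two possibilities remain.

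- The first argument is selected and $x'_j=0$. Then $\alpha_j\le1/2$.
- The second argument is selected and $x'_j=1$. Then $\alpha_j>-1/2$.

Thus $x'$ is a vertex $\omega'$ whose bits follow the $\alpha_j$. By Step 2, $\omega'=(w,e,e')$, where $w=w^*(\omega)$ and $y=y(e,e')$ solves $I(w)$.

Finally, $\Phi\le\Phi'$ and $d=d'=0$ give $\hat P(\omega)<\hat P(\omega')+1$. Since costs are integers, $P(w)\le P(\Gamma(w,y))$. Hence $(w,y)$ solves the given instance. ∎

The lower bound of Theorem 3.2 used a feasible set that is a cylinder. We now consider the implicit programs

$$\min\ c^Tx+d^Ty\quad\text{subject to}\quad x\in[0,1]^k,\quad 0\le y\perp w:=Qy+Rx+a\ge0, \tag{3.10}$$

where $Q+Q^T$ is positive definite. Each $x$ determines a unique $y(x)$.

**Theorem 3.4.** On problems of the form (3.10), $\mathrm{Stat}(\Lambda_C)$ is CLS-complete and $\mathrm{Stat}(\Lambda_M)$ is PLS-complete.

**Proof.** Both problems are in PLS by Theorem 3.2.

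*Step 1: C-stationarity is in PPAD.* The map $y(x)$ is evaluated by a convex quadratic program. It is continuous and piecewise affine, with exponentially bounded slopes. For exponentially small $\delta$, put

$$\theta_i=\operatorname{sat}\big(\tfrac12+(y_i-w_i)/\delta\big),\qquad\Theta=\operatorname{diag}(\theta).$$

Solve $(I-\Theta+Q^T\Theta)\zeta=d$, and set

$$\lambda=(I-\Theta)\zeta,\qquad\mu=\Theta\zeta,\qquad r=c-R^T\mu .$$

The determinant of the system is a convex combination of the principal minors of $Q$, so it is at least $2^{-\mathrm{poly}}$. Hence (F2) applies to the map $x\mapsto\operatorname{sat}(x-r(x))$, taken coordinatewise.

At a point moved by at most $\delta$, we have $d=\lambda+Q^T\mu$, and the following hold up to an error $\delta$.

- For each $j$: either $r_j=0$, or $x_j=0$ and $r_j\ge0$, or $x_j=1$ and $r_j\le0$.
- If $\theta_i=1$, then $w_i=\lambda_i=0$. If $\theta_i=0$, then $y_i=\mu_i=0$.
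- If $0<\theta_i<1$, then $y_i=w_i=0$, and $\lambda_i,\mu_i$ are both nonnegative or both nonpositive.

Fix the alternatives that occur, and add the linear constraints of (3.10). This gives a linear system in $(x,y,\lambda,\mu)$ whose encoding length does not depend on $\delta$. By (F1) it has an exact solution, which is a C-stationary point with its multiplier. By (F5), the problem is in CLS.

*Step 2: C-stationarity is CLS-hard.* Write a given quadratic function $\phi$ on $[0,1]^k$ as an affine function plus $\sum_j\gamma_ju_j^2$. Each $u_j$ can be taken to be a coordinate or the mean of two coordinates.

Let $\Delta(u)=\min(2u,2-2u)$. As observed by Yarotsky [24],

$$s_m(u)=u-\sum_{i=1}^m4^{-i}\Delta^{\circ i}(u)$$

is the piecewise linear interpolant of $u^2$ at the multiples of $2^{-m}$. Its one-sided slopes at $u$ are within $2^{-m}$ of $2u$. Replace each $u_j^2$ by the circuit $s_m(u_j)$.

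The orbit of $1/2$ under $\Delta$ continues $1,0,0,\dots$, so at most one gate of each such circuit is biactive. In the modified circuit, the derivative of $s_m(u_j)$ is therefore $\dot u_j$ times a number between the adjacent slopes.

By Lemma 2.1, a C-stationary point satisfies $\partial_i\phi\ge-\delta$ if $x_i<1$, and $\partial_i\phi\le\delta$ if $x_i>0$, where $\delta=2^{-m}\sum_j|\gamma_j|$. For polynomially large $m$, (F1) yields an exact KKT point. Now apply (F5).

Every acyclic circuit on a box can be written in the form (3.10). Its matrix $Q$ is lower triangular with unit diagonal. Multiplying the $i$th row by $\epsilon^i$ gives a matrix congruent to the one with entries $\epsilon^{(i-j)/2}Q_{ij}$, which is positive definite for exponentially small $\epsilon$. Scaling the functions $H_i$ in this way does not affect C- or M-stationarity.

*Step 3: M-stationarity is PLS-hard.* Use the circuit from the proof of Theorem 3.2 with inputs $(X,Y)\in[0,T]\times[0,q]$. Omit the polygon and the term $E\tau_4$, and take $B=(X+Y)/2$.

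At an M-stationary point, Lemma 2.1 gives $\theta_i\in\{0,1\}$. A linearized minimum or maximum thus equals one of its arguments. Near the point, the modified objective is therefore bounded above by one fixed active function, and the point is a local minimizer of that function on the box.

This function is not $B$, whose only local minimizer is the origin, where $V_{0,0}<B$. So it is a valley. If it is not a dead end, then (3.3) holds and the feasible direction $(1,s)$ decreases it. Hence a dead end is active, and rounding $Y$ solves (F3). ∎

## 4 Conclusion

For bounded affine problems with a given feasible point, each of the familiar weaker concepts has a computational meaning. Unless every PLS problem is solvable in polynomial time, the tractable sign concepts are exactly those that, like A-stationarity, contain a coordinate half-plane. C-stationarity is in general as hard as M-stationarity. It is easier for the implicit programs (3.10), unless $\mathrm{PLS}\subset\mathrm{PPAD}$.

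LICQ does not make the sampled problem easy, but it makes all concepts from strong to C-stationarity equally hard. Without LICQ, M-stationarity is the exact limit of local search: unless $\mathrm{PPAD}\subset\mathrm{PLS}$, a concept with $\Lambda_S\ne\Lambda\subset\Lambda_C$ gives a problem in PLS if and only if it contains $\Lambda_M$.

These are worst-case statements about exact stationarity. They do not exclude fast methods at low accuracy or on typical samples. One local question also remains open. At a given feasible point, can one find in polynomial time either an M-multiplier or a feasible descent direction?
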